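# Offline Data Reduce the Entropy Term in Hybrid RL With Limited Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid reinforcement learning (RL) combines a logged dataset with online interaction. Tan and Xu (2024) bound its regret under general function approximation by splitting the state-action space into a covered and an uncovered part. Their bound still charges the uncovered part the log-covering number of the entire function class. We replace this charge by the entropy that remains once the offline data have been seen. Our algorithm needs no further assumption and does not know the split. Its guarantee is never worse than theirs by more than a squared logarithm, and it can be polynomially better. In $d$-dimensional linear MDPs with $k$ poorly covered directions, the leading term falls from $\sqrt{dkT}$ to $k\sqrt T$, up to horizon and logarithmic factors. One quantity in our bound is not local to the uncovered part. We prove that it cannot be removed when the split is unknown, and that it can be when the split is given.

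## 1 Introduction

A hybrid RL agent starts with $N_{\rm off}$ logged episodes and then plays $T$ episodes of its own. Early guarantees required the log to cover a good policy (Song et al., 2023). Wagenmaker and Pacchiano (2023) and Li et al. (2023) removed this requirement for policy identification in linear and tabular MDPs.

For regret under general function approximation, Tan and Xu (2024) added the log to the buffer of GOLF (Jin et al., 2021; Xie et al., 2023). For every split $\mathcal X=\mathcal X_{\rm off}\cup\mathcal X_{\rm on}$ of the state-action space, their algorithm DISC-GOLF has regret

$$
\tilde O\Big(H^2T\sqrt{\beta\,c_{\rm off}(\mathcal X_{\rm off})/N_{\rm off}}+H^2\sqrt{\beta\,c_{\rm on}(\mathcal X_{\rm on})\,T}\Big).\tag{1}
$$

Here $c_{\rm off}$ measures coverage, $c_{\rm on}$ measures the difficulty of exploration, and $\beta$ is the log-covering number of the whole class. Better offline data shrink $c_{\rm on}$, but they never shrink $\beta$.

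Later bounds share this feature. Tan, Fan and Wei (2024) sharpen the horizon dependence in linear MDPs, with an online term $\sqrt{d_{\rm on}dH^3T}$ that retains the ambient dimension $d$. Huang et al. (2025) prove a speed-up factor that multiplies the complexity of the underlying online algorithm. Chandak et al. (2026) recently improved $\sqrt{dkT}$ to $k\sqrt T$ for linear bandits with $k$ uncovered directions, using Gaussian widths, and left the RL setting open. *We ask whether offline data reduce the entropy factor in (1) for general function classes, even when the split is unknown.*

**Our Contributions.**

- Theorem 1 replaces $\beta$ in the online term of (1) by $\beta_{\rm loc}(\mathcal X_{\rm on})+\Gamma$. The first quantity is the entropy left on $\mathcal X_{\rm on}$. The second is the entropy of the value functions that the offline data do not rule out. Both are $O(\beta)$.
- After a burn-in, both are bounded by the entropy of the class restricted to $\mathcal X_{\rm on}$ (Corollary 1).
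- In linear MDPs we obtain the order $k\sqrt T$, even when the uncovered directions do not come from a split of the state-action space (Proposition 2).
- No algorithm satisfies Theorem 1 with $\Gamma$ deleted (Theorem 2). If the split is given, the restricted entropy suffices without a burn-in (Proposition 4).

The main tool is a test whose power on *every* subset of a sample depends on the entropy of the class on that subset. It draws on sample compression (Littlestone and Warmuth, 1986), hitting sets (Haussler and Welzl, 1987), and tests that separate convex sets (Le Cam, 1973; Birgé, 1983). It is related in spirit to multiscale testing (Dümbgen and Spokoiny, 2001). The test needs non-adaptive data, which we obtain by replaying policies along the binary schedule of Bentley and Saxe (1980) and Fenwick (1994).

## 2 Problem Setup

**Notation.** Let $N_{\rm off},T\ge1$, $N=N_{\rm off}+T$, $\delta\in(0,1)$ and $L=\log(2NH/\delta)$. We write $\mathcal N(\mathcal G,\rho)$ for the supremum-norm covering number, with arbitrary centers, and $\mathcal G|_Y$ for the restriction of $\mathcal G$ to $Y$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms. We assume measurability and that maxima are attained.

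**Episodic MDPs.** The horizon is $H$ and the initial state $s_1$ is fixed. Rewards lie in $[0,1]$ and may be random. The state space may depend on the step. Let $\mathcal X$ be the set of triples $(s,a,h)$, and let $Y_h$ be the step-$h$ slice of $Y\subseteq\mathcal X$. A policy $\pi$ has occupancy measures $d^\pi_h$.

**Hybrid RL.** The offline dataset consists of $N_{\rm off}$ independent episodes of a fixed policy with occupancy measures $\mu_h$. The regret ${\rm Reg}(T)$ is the sum of $V_1^\star(s_1)-V_1^\pi(s_1)$ over the policies $\pi$ executed in the $T$ online episodes.

**Function Approximation.** We are given $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, whose members take values in $[0,H]$, and we set $\mathcal F_{H+1}=\{0\}$. Define

$$
V^f_h(s)=\max_af_h(s,a),\qquad \mathcal T_hf_{h+1}(s,a)=\mathbb E[r+V^f_{h+1}(s')\mid s,a],\qquad \mathcal E_hf=f_h-\mathcal T_hf_{h+1}.
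$$

Let $\beta=1+\max_h\log\mathcal N(\mathcal F_h,1/N)$. Up to a constant, this is at most the parameter of the same name in Tan and Xu (2024). We use their one assumption.

**Assumption 1 (Bellman Completeness).** $\mathcal T_hf_{h+1}\in\mathcal F_h$ for all $h$ and $f_{h+1}\in\mathcal F_{h+1}$. In particular, $Q^\star\in\mathcal F$.

## 3 Measures of Complexity

**Offline and Online Complexity Measures.** These are the measures of Tan and Xu (2024). It suffices to let policies range over the greedy policies of $\mathcal F$. The coefficient $c_{\rm off}(Y)$ is the least $c$ such that, for all $h,f,\pi$,

$$
\|(\mathcal E_hf)1_{Y_h}\|^2_{d_h^\pi}\le c\,\|(\mathcal E_hf)1_{Y_h}\|^2_{\mu_h}.
$$

The restricted sequential extrapolation coefficient, based on Xie et al. (2023), is

$$
c_{\rm on}(Y)=\max_h\sup_{f^{(1:T)},\,\pi^{(1:T)}}\sum_{t=1}^T\frac{\big(\mathbb E_{d_h^{\pi^{(t)}}}[(\mathcal E_hf^{(t)})1_{Y_h}]\big)^2}{H^2\vee\sum_{i<t}\|(\mathcal E_hf^{(t)})1_{Y_h}\|^2_{d_h^{\pi^{(i)}}}}.
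$$

**The Entropy Left by the Offline Data.** Let $c_0$ be the absolute constant fixed in Appendix A.3. The differences and the functions that the offline data cannot rule out are

$$
\Delta_h^\circ=\{\psi\in\mathcal F_h-\mathcal F_h:\ N_{\rm off}\|\psi\|_{\mu_h}^2\le c_0H^2\beta L\},\qquad \mathcal F^\circ=\{f\in\mathcal F:\ \mathcal E_hf\in\Delta_h^\circ\ \text{for all }h\}.
$$

With $\mathcal V_h^\circ=\{V_h^f:f\in\mathcal F^\circ\}$, define

$$
\beta_{\rm loc}(Y)=1+\max_h\inf_{\alpha>0}\big\{\log\mathcal N(\Delta^\circ_h|_{Y_h},H\alpha)+T\alpha^2\big\},
$$

$$
\Gamma=\max_{2\le h\le H+1}\ \inf_{\eta>0}\big\{\log\mathcal N(\mathcal V^\circ_h,H\eta)+\beta\eta^2\big\}.
$$

Both infima may be restricted to $(0,1]$. The quantity $\Gamma$ involves only state-value functions, and it vanishes when $H=1$.

**Relation to a Partition.** For $\mathcal X_{\rm off}\cup\mathcal X_{\rm on}=\mathcal X$, put

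$$
\beta_{\rm on}=1+\sum_h\log\mathcal N(\mathcal F_h|_{\mathcal X_{{\rm on},h}},1/N).
$$

Let $\kappa\in[1,\infty]$ be the least number such that $\psi(x)^2\le\kappa\|\psi\|_{\mu_h}^2$ for all $h$, $\psi\in\mathcal F_h-\mathcal F_h$ and $x\in\mathcal X_{{\rm off},h}$.

**Lemma 1.**

1. $\beta_{\rm loc}(Y)\lesssim1+\max_h\log\mathcal N(\mathcal F_h|_{Y_h},1/N)\le\beta$, and $\Gamma\le\beta$.
2. For every $\alpha>0$, $\ \Gamma\le\sum_h\log\mathcal N(\Delta_h^\circ,H\alpha)+4H^2\alpha^2\beta$.
3. $\Gamma\lesssim\beta_{\rm on}+H^2\beta^2L\kappa/N_{\rm off}$.

## 4 Online Finetuning With Witness Tests

**Witnesses.** A least-squares confidence set pools the noise from the whole sample, so an error on a simple region can hide behind a complicated one. We instead correlate the residuals with a short list of unit vectors.

**Definition 1.** Let $n\le N$, $G\subseteq[-1,1]^n$, $\alpha\in[1/N,1]$, and let $b\ge1$ be an integer. Call $I\subseteq[n]$ *simple* if $\log\mathcal N(G|_I,\alpha)\le b$, and set

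$$
\sigma(g)=\max_{I\text{ simple}}\|g_I\|_2.
$$

A *code* consists of an integer $m\in[n]$ and $16b$ pairs $(i_j,v_j)\in[n]\times(\alpha\mathbb Z\cap[-1,1])$. Its *cell* is

$$
K=\{g\in G:\ \sigma(g)\le m\ \text{ and }\ |g_{i_j}-v_j|\le\alpha\ \text{for all }j\}.
$$

If $K$ is nonempty and the minimum-norm point $z$ of its closed convex hull is nonzero, the code has the *witness* $z/\|z\|_2$. Let $W(G,\alpha,b)$ be the set of all witnesses.

**Lemma 2.** $|W(G,\alpha,b)|\le N(2N)^{32b}$. Every $g\in G$ with $\sigma(g)\ge\max\{4,48\alpha\sqrt n\}$ has a witness $w$ with $\langle w,g\rangle\ge\sigma(g)/4$.

Thus a list of log-size $O(b\log N)$ detects a signal on any simple set, however rich $G$ is elsewhere.

**The Test.** A *batch* is a collection of $n$ episodes whose policies are fixed before any of them is run. The offline dataset is one batch. Write $(x_i,r_i,s_i')_{i\le n}$ for the step-$h$ transitions of a batch, where $x_i=(s_i,a_i)$. For $u\in[N]$, let $\hat\Delta_h(u)$ consist of those $\psi\in\mathcal F_h-\mathcal F_h$ whose sum of squares over the offline step-$h$ pairs is at most $H^2u$. Set

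$$
G_u=\{(\psi(x_i)/H)_{i\le n}:\psi\in\hat\Delta_h(u)\},\qquad W_b=\bigcup_{u\in[N]}\ \bigcup_{\alpha\in\{1/N,2/N,\dots,1\}}W(G_u,\alpha,b).
$$

A function $f$ *passes* the batch if, for all $h$, all $b\ge1$ and all $w\in W_b$,

$$
\Big|\sum_iw_i\big(f_h(x_i)-r_i-V^f_{h+1}(s_i')\big)\Big|\le9H\sqrt{bL}.\tag{2}
$$

**Algorithm 1 (WIT-GOLF).** Start with the offline batch. For rounds $t=1,2,\dots$, until $T$ episodes have been played:

1. Choose $f^{(t)}$ to maximize $V_1^f(s_1)$ among the $f\in\mathcal F$ that pass every stored batch (choose arbitrarily if there is none). Let $\pi^{(t)}$ be its greedy policy.
2. Let $2^j$ be the largest power of two dividing $t$, and let $I_t=\{t-2^j+1,\dots,t\}$.
3. Run $\pi^{(i)}$ once for each $i\in I_t$, and store these episodes as a new batch.

Replayed episodes count toward both $T$ and the regret. The algorithm is given no partition and no complexity parameter.

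**Main Result.**

**Theorem 1 (Regret Bound for WIT-GOLF).** Under Assumption 1, fix any $\mathcal X_{\rm off}\cup\mathcal X_{\rm on}=\mathcal X$, not necessarily disjoint. With probability at least $1-\delta$,

$$
{\rm Reg}(T)\lesssim H^2L^2\left(T\sqrt{\frac{\beta\,c_{\rm off}(\mathcal X_{\rm off})}{N_{\rm off}}}+\sqrt{\big(\beta_{\rm loc}(\mathcal X_{\rm on})+\Gamma\big)\,c_{\rm on}(\mathcal X_{\rm on})\,T}\right).
$$

The proof is in Appendix A. Since the algorithm does not depend on the partition, the best partition may be used. By Lemma 1(1), the bound never exceeds that of Tan and Xu by more than a factor $O(L^2)$. Lemma 1(3) gives a more explicit form.

**Corollary 1.** Abbreviate $c_{\rm off}=c_{\rm off}(\mathcal X_{\rm off})$ and $c_{\rm on}=c_{\rm on}(\mathcal X_{\rm on})$. With probability at least $1-\delta$,

$$
{\rm Reg}(T)=\tilde O\left(H^2T\sqrt{\frac{\beta c_{\rm off}}{N_{\rm off}}}+H^2\sqrt{\beta_{\rm on}c_{\rm on}T}+H^3\beta\sqrt{\frac{\kappa c_{\rm on}T}{N_{\rm off}}}\right).
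$$

The last term is absorbed by the others if $N_{\rm off}\ge H^2\beta^2\kappa$, or if $Tc_{\rm off}\ge H^2\beta\kappa c_{\rm on}$.

The first of these conditions involves $T$ only through the covering scale $1/N$. Once it holds, the online term depends only on the problem restricted to $\mathcal X_{\rm on}$.

## 5 Case Studies

The bounds below hold with probability at least $1-\delta$ and are proved in Appendix B.

### 5.1 Tabular MDPs.

Take $\mathcal F_h=[0,H-h+1]^{\mathcal S\times\mathcal A}$, with $S$ states and $A$ actions. Let $p=\max_h|\mathcal X_{{\rm on},h}|\ge1$.

**Proposition 1.** The online term of Theorem 1 is $\tilde O(H^2\sqrt{(p+\Gamma)pT})$, where

$$
\Gamma=\tilde O\big(\min\{S,\ Hp+H^2S^2A^2\kappa/N_{\rm off}\}\big).
$$

The corresponding term in Tan and Xu (2024) is $\tilde O(\sqrt{H^5SApT})$. We do not claim to improve on algorithms designed for tabular MDPs.

### 5.2 Linear MDPs.

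Consider a linear MDP with features $\phi\in\mathbb R^d$, $\|\phi\|_2\le1$, normalized as in Jin et al. (2020). Let $\mathcal F_h$ consist of the functions $\langle\phi,\theta\rangle$ with $\|\theta\|_2\le2H\sqrt d$ and values in $[0,H-h+1]$. This class is Bellman complete, and $\beta=\tilde O(d)$.

**Proposition 2.**

(a) Suppose that, at each step, $\phi(\mathcal X_{{\rm on},h})$ spans at most $d_{\rm on}\ge1$ dimensions. Suppose also that $\mathbb E_{\mu_h}[\phi\phi^\top1_{\mathcal X_{{\rm off},h}}]$ has eigenvalues at least $\lambda\in(0,1]$ on the span of $\phi(\mathcal X_{{\rm off},h})$. If $T\ge H^2d\,d_{\rm on}$, then

$$
{\rm Reg}(T)=\tilde O\Big(H^{5/2}d_{\rm on}\sqrt T+H^2T\sqrt{d/(\lambda N_{\rm off})}\Big).
$$

(b) Suppose only that, at each step, all but $k\ge1$ eigenvalues of $\mathbb E_{\mu_h}[\phi\phi^\top]$ are at least $\lambda$. If $T\ge H^2d$, then

$$
{\rm Reg}(T)=\tilde O\Big(H^{5/2}k\sqrt T+H^2T\sqrt{kd/(\lambda N_{\rm off})}\Big).
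$$

In particular, ${\rm Reg}(T)=\tilde O(H^{5/2}k\sqrt T)$ when $\lambda N_{\rm off}\ge dT/k$.

In (a), the online term improves on that of Tan and Xu (2024) by a factor $\sqrt{d/d_{\rm on}}$. It improves on that of Tan, Fan and Wei (2024) once $d\gg H^2d_{\rm on}$.

Part (b) also covers features in general position, where a partition need not reduce the dimension at all. Its last condition is the analogue of the $k$-uncovered regime in which Chandak et al. (2026) show that $k\sqrt T$ is optimal for bandits.

## 6 A Recipe for General Decompositions

Theorem 1 and Proposition 2(b) both follow from the next statement. Write $d_h^{(t)}=d_h^{\pi^{(t)}}$ and $\psi_h^{(t)}=\mathcal E_hf^{(t)}$. Sums over $t$ run over the rounds that the algorithm starts, of which there are at most $T$.

**Proposition 3.** Fix $Y^1,\dots,Y^J\subseteq\mathcal X$. With probability at least $1-\delta$, the following hold for all $t,h,j$:

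(a) ${\rm Reg}(T)\le(1+\log_2T)\sum_t\sum_h\mathbb E_{d_h^{(t)}}[\psi_h^{(t)}]$.

(b) $f^{(t)}\in\mathcal F^\circ$.

(c) $\sum_{i<t}\|\psi_h^{(t)}1_{Y_h^j}\|^2_{d_h^{(i)}}\lesssim H^2L^2\big(\beta_{\rm loc}(Y^j)+\Gamma+\log J\big)$.

For example, $\mathcal X_{\rm on}$ may be cut further into disjoint blocks $Y^1,\dots,Y^J$. Applying the argument of Appendix A.4 to each block replaces the last square root in Theorem 1 by

$$
\sum_j\sqrt{(\beta_{\rm loc}(Y^j)+\Gamma+\log J)\,c_{\rm on}(Y^j)\,T}.
$$

## 7 The Price of Not Knowing the Partition

The term $\Gamma$ arises because a rich class of next-state values can fit the noise in the transitions leaving $\mathcal X_{\rm on}$. The next theorem shows that this obstacle affects every algorithm. Its form follows the regret trade-offs of Lattimore (2015) and Marinov and Zimmert (2021).

**Theorem 2.** Let $N_{\rm off},T,m,J$ be positive integers with $T\ge\max\{32J,4mJ\}$. For $H=3$, there are a class $\mathcal F$, a behavior policy, and a finite family of MDPs containing an MDP $M_0$, with the following properties.

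1. Every member satisfies Assumption 1, $\beta=O(m\log N)$ and $c_{\rm on}(\mathcal X)=O(\log T)$.
2. In $M_0$, some partition has $c_{\rm off}\le2$, $c_{\rm on}=O(\log T)$ and $\beta_{\rm on}=O(\log N)$.
3. Every algorithm has expected regret at least $mJ/16$ in $M_0$, or at least $T/(64J)$ in another member.

Take $N_{\rm off}=T^2$, $m=\lfloor\sqrt T\rfloor$ and $J=\lfloor T^{1/4-\epsilon}\rfloor$ for a small $\epsilon>0$, and let $T$ be large. With $\delta=1/T$, bound (1) promises expected regret $\tilde O(T^{3/4})$ throughout the family. Any algorithm that keeps this promise has regret $\Omega(T^{3/4-\epsilon})$ in $M_0$.

Theorem 1 without $\Gamma$ would give $\tilde O(\sqrt T)$ in $M_0$. So would Corollary 1 with $c_{\rm off}$ in place of $\kappa$. Neither strengthening is therefore possible.

The obstacle disappears when the partition is known.

**Proposition 4.** Under Assumption 1, there is an algorithm that is given $\mathcal X_{\rm on}$ and satisfies, with probability at least $1-\delta$,

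$$
{\rm Reg}(T)=\tilde O\Big(H^2T\sqrt{\beta c_{\rm off}/N_{\rm off}}+H^2\sqrt{\beta_{\rm on}c_{\rm on}T}+H\Big).
$$

Both results are proved in Appendix C.

## 8 Conclusion and Discussion

Offline data can reduce both factors in the online term of (1), the entropy as well as the exploration coefficient. An algorithm that does not know the partition must also pay for the value functions that remain plausible.

**Limitations and Future Work.** WIT-GOLF is a statistical construction. It is more elaborate than DISC-GOLF, and we know of no efficient implementation. We have not optimized the dependence on $H$.

Our offline term still uses all-policy concentrability, and its single-policy version cannot simply be substituted. Consider a $K$-armed bandit with $K$ candidate reward vectors, whose log contains only an additional uninformative arm. Taking $\mathcal X_{\rm on}$ to be the best arm would give regret $\tilde O(\sqrt T)$, contradicting the $\Omega(\sqrt{KT})$ lower bound of Auer et al. (2002).

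## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Bentley, Saxe (1980). Decomposable searching problems I. J. Algorithms.
- Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrsch. Verw. Gebiete.
- Chandak, Tkachuk, Tan, Szepesvári (2026). Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990.
- Dümbgen, Spokoiny (2001). Multiscale testing of qualitative hypotheses. Ann. Statist.
- Fenwick (1994). A new data structure for cumulative frequency tables. Softw. Pract. Exp.
- Haussler, Welzl (1987). ε-nets and simplex range queries. Discrete Comput. Geom.
- Huang, Li, Shi, Shen, Yang (2025). Augmenting online RL with offline data is all you need. arXiv:2505.13768.
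- Jin, Liu, Miryoosefi (2021). Bellman eluder dimension. NeurIPS.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- Lattimore (2015). The Pareto regret frontier for bandits. NeurIPS.
- Le Cam (1973). Convergence of estimates under dimensionality restrictions. Ann. Statist.
- Li, Zhan, Lee, Chi, Chen (2023). Reward-agnostic fine-tuning. NeurIPS.
- Littlestone, Warmuth (1986). Relating data compression and learnability. Manuscript.
- Marinov, Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. NeurIPS.
- Song, Zhou, Sekhari, Bagnell, Krishnamurthy, Sun (2023). Hybrid RL. ICLR.
- Tan, Fan, Wei (2024). Hybrid reinforcement learning breaks sample size barriers in linear MDPs. arXiv:2408.04526.
- Tan, Xu (2024). A natural extension to online algorithms for hybrid RL with limited coverage. arXiv:2403.09701.
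- Wagenmaker, Pacchiano (2023). Leveraging offline data in online reinforcement learning. ICML.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. ICLR.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 2

The number of codes is at most $N\,(N(2N+1))^{16b}\le N(2N)^{32b}$.

Fix $g$ as in the lemma. Put $\sigma=\sigma(g)$, and let $I$ be a simple set attaining this value. Let $U=\{i\in I:|g_i|\ge12\alpha\}$. Then

$$
\|g_U\|^2\ge\sigma^2-144\alpha^2n\ge\tfrac{15}{16}\sigma^2.
$$

Define a distribution on $U$ by $q_i=g_i^2/\|g_U\|^2$.

*Choosing the code.* Take an $\alpha$-cover of $G|_I$ with at most $\exp(b)$ centers. For a center $p$, let $B(p)=\{i\in U:p_i/g_i<3/4\}$. Call $p$ *far* if $q(B(p))>1/16$.

For a far $p$, a sample of $16b$ independent draws from $q$ misses $B(p)$ with probability less than $\exp(-b)$. By a union bound, there are $i_1,\dots,i_{16b}\in U$ that meet $B(p)$ for every far $p$.

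Let $v_j$ be $g_{i_j}$ rounded toward zero to $\alpha\mathbb Z$. Let $m=\lceil\sigma\rceil$, so that $m\le n$ and $m\le5\sigma/4$. The cell $K$ of this code contains $g$.

*The cell lies far from the origin.* Take $g'\in K$ and a center $p$ within $\alpha$ of $g'$ on $I$. For every $j$,

$$
|p_{i_j}-g_{i_j}|\le3\alpha\le|g_{i_j}|/4.
$$

So no $i_j$ lies in $B(p)$, and $p$ is not far.

On $U\setminus B(p)$ we have $g_i'/g_i\ge\frac34-\frac1{12}=\frac23$. On $B(p)$ we have $\|g_{B(p)}\|\le\|g_U\|/4$. Since $I$ is simple, we also have $\|g'_{B(p)}\|\le\sigma(g')\le m$. By Cauchy–Schwarz,

$$
\frac{\langle g',g_U\rangle}{\|g_U\|}\ge\frac23\cdot\frac{15}{16}\|g_U\|-\frac m4\ge\Big(\frac{5\sqrt{15}}{32}-\frac5{16}\Big)\sigma\ge\frac\sigma4.
$$

This linear inequality extends to the closed convex hull of $K$. Its minimum-norm point $z$ therefore has $\|z\|\ge\sigma/4$. Optimality of $z$ gives $\langle z,g-z\rangle\ge0$, and hence $\langle z/\|z\|,g\rangle\ge\|z\|\ge\sigma/4$. ∎

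### A.2 Concentration

There are at most $NH$ pairs of a batch and a step. Lemma 2 gives $|W_b|\le N^3(2N)^{32b}\le\exp(35bL)$.

Fix a batch and a step. Condition on everything before the batch and on $x_1,\dots,x_n$. The sets $W_b$ are then fixed, including for the offline batch. The pairs $(r_i,s_i')$ are independent, with laws given by the MDP at $x_i$.

Consider a fixed family of $M$ functions $u(r,s')$ for each step, each with range of length at most $2R$. With probability at least $1-\delta/256$, for all batches, steps, $b\ge1$, $w\in W_b$ and $u$,

$$
\Big|\sum_iw_i\big(u(r_i,s_i')-\mathbb E[u\mid x_i]\big)\Big|\le9R\sqrt{bL+\log M}.\tag{3}
$$

Indeed, by Hoeffding's inequality each instance fails with probability at most $2\exp(-40.5(bL+\log M))$. The union bound gives $4NH\exp(-5.5L)\le\delta/256$. The values $M$ and $R$ may depend on the step.

Write $\xi_i(V)=r_i+V(s_i')-\mathbb E[r+V(s')\mid x_i]$.

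**Lemma 3.** Fix classes $\mathcal V_h\subseteq\{V_h^f:f\in\mathcal F\}$. Suppose that for each $h\ge2$, some $\eta\in(0,1]$ satisfies $\log\mathcal N(\mathcal V_h,H\eta)+\beta\eta^2\le\Xi$. With probability at least $1-\delta/128$, for all batches, steps $h$, $b\ge1$, $w\in W_b$ and $V\in\mathcal V_{h+1}$,

$$
|\langle w,\xi(V)\rangle|\le C_1H\sqrt{bL+\Xi},
$$

where $C_1$ is an absolute constant.

*Proof.* Maximizing over actions is nonexpansive. So $\mathcal V_{h+1}$ has a $2/N$-net of at most $\exp(\beta)$ of its own elements. Assign to each net element $V'$ a center $V''$ of a minimal $H\eta$-cover, clipped to $[0,H]$. Decompose

$$
r+V=(r+V'')+(V'-V'')+(V-V').
$$

Apply (3) to the first part with $R=H$ and $M=\mathcal N(\mathcal V_{h+1},H\eta)$. Apply it to the second with $R=H\eta$ and $M\le\exp(\beta)$. By Cauchy–Schwarz, the centered third part contributes at most $4\sqrt n/N\le4$. ∎

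For a fixed function $\psi$, let $S_Y(\psi)=\sum_i\psi(x_i)^21_Y(x_i)$. Let $\bar S_Y(\psi)$ be its expectation given everything before the batch.

**Lemma 4.** For each step, fix $J$ pairs $(\Delta,Y)$, where $\Delta$ is a class of $[-H,H]$-valued functions and $\log\mathcal N(\Delta|_Y,H\alpha)\le b$. Here $\alpha$ and $b$ may depend on the pair. With probability at least $1-\delta/32$, for all batches, steps, pairs and $\psi\in\Delta$,

$$
\bar S_Y(\psi)\lesssim S_Y(\psi)+H^2(n\alpha^2+b+\log J+L).
$$

*Proof.* Clip the centers to $[-H,H]$. For a center $p$, the variables $p(x_i)^21_Y(x_i)/H^2$ are independent given the past and lie in $[0,1]$. Since $\exp(-y)\le1-y/2$ on $[0,1]$,

$$
\mathbb E\exp\big((\bar S_Y(p)/2-S_Y(p))/H^2\big)\le1.
$$

So $\bar S_Y(p)\le2S_Y(p)+2H^2v$, except with probability $\exp(-v)$. Take $v=b+\log J+3L$ and apply a union bound. Passing between $\psi$ and its center changes each of $S_Y^{1/2}$ and $\bar S_Y^{1/2}$ by at most $H\alpha\sqrt n$. ∎

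### A.3 Proof of Proposition 3

We use (3) once, Lemma 3 twice and Lemma 4 twice. Their failure probabilities sum to less than $\delta$.

*Step 1: validity.* The residual of $Q^\star$ in (2) is $-\xi(V^\star_{h+1})$. By (3) with $R=H$ and $M=1$, $Q^\star$ passes every batch. Hence $V_1^{f^{(t)}}(s_1)\ge V_1^\star(s_1)$ in every round.

*Step 2: power.* Let $f$ pass a batch, and put $\psi=\mathcal E_hf$. Suppose that:

- $\psi\in\hat\Delta_h(u)$;
- $\log\mathcal N(\hat\Delta_h(u)|_Y,H\alpha)\le b$ for some $\alpha\in\{1/N,\dots,1\}$;
- the conclusion of Lemma 3 holds for $V^f_{h+1}$ with parameter $\Xi$.

The vector $g=(\psi(x_i)/H)_i$ lies in $G_u$, and the set $\{i:x_i\in Y\}$ is simple. Also, $Hg$ equals the residual vector in (2) plus $\xi(V^f_{h+1})$. Thus $\langle w,g\rangle\lesssim\sqrt{bL+\Xi}$ for every $w\in W_b$. Lemma 2 gives

$$
S_Y(\psi)\le H^2\sigma(g)^2\lesssim H^2(n\alpha^2+bL+\Xi).\tag{4}
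$$

*Step 3: the offline batch.* Apply Lemma 3 to all value functions, with $\eta=1$ and $\Xi=\beta$. Let $f$ pass the offline batch. Completeness gives $\mathcal E_hf\in\mathcal F_h-\mathcal F_h=\hat\Delta_h(N)$.

Use (4) with $Y=\mathcal X_h$, $u=N$, $\alpha=2/N$ and $b=\lceil2\beta\rceil$. For an absolute constant $c_1$, this yields

$$
\mathcal E_hf\in\hat\Delta_h(u_0),\qquad u_0=\min\{N,\lceil c_1\beta L\rceil\}.
$$

Now apply Lemma 4 to $\mathcal F_h-\mathcal F_h$, with the same $Y$, $\alpha$ and $b$. Every $\psi\in\hat\Delta_h(u_0)$ then satisfies $N_{\rm off}\|\psi\|^2_{\mu_h}\le c_0H^2\beta L$ for an absolute constant $c_0$. This is the constant used in Section 3.

Consequently $\hat\Delta_h(u_0)\subseteq\Delta_h^\circ$ and $f\in\mathcal F^\circ$, which proves (b).

*Step 4: the online batches.* The classes $\mathcal V_h^\circ$ and $\Delta_h^\circ$ are deterministic. Apply Lemma 3 to $\mathcal V_h^\circ$ with $\Xi=\Gamma+1$.

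For each $h$ and $j$, round a near-minimizer in the definition of $\beta_{\rm loc}$ up to the grid. This gives $\alpha\in\{1/N,\dots,1\}$ and an integer $b\ge1$ with

$$
\log\mathcal N(\Delta_h^\circ|_{Y_h^j},H\alpha)\le b,\qquad b+T\alpha^2\lesssim\beta_{\rm loc}(Y^j).
$$

Online batches have $n\le T$. Apply (4) with $u=u_0$, and then Lemma 4 to the pairs $(\Delta_h^\circ,Y_h^j)$. For every $\tau<t$,

$$
\sum_{i\in I_\tau}\|\psi_h^{(t)}1_{Y_h^j}\|^2_{d_h^{(i)}}\lesssim H^2L\big(\beta_{\rm loc}(Y^j)+\Gamma+\log J\big).
$$

The binary expansion of $t-1$ writes $\{1,\dots,t-1\}$ as a disjoint union of at most $1+\log_2T\lesssim L$ intervals $I_\tau$ with $\tau<t$. Summing over them proves (c).

*Step 5: regret.* Intervals $I_\tau$ of equal length are disjoint. Each $\pi^{(t)}$ is therefore executed at most $1+\log_2T$ times. By Step 1 and telescoping along the greedy policy,

$$
0\le V_1^\star(s_1)-V_1^{\pi^{(t)}}(s_1)\le V_1^{f^{(t)}}(s_1)-V_1^{\pi^{(t)}}(s_1)=\sum_h\mathbb E_{d_h^{(t)}}[\psi_h^{(t)}].
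$$

This proves (a). ∎

### A.4 Completing the Proof

Apply Proposition 3 with $J=1$ and $Y^1=\mathcal X_{\rm on}$. Following Tan and Xu (2024), split each expectation in (a) between $\mathcal X_{\rm on}$ and its complement.

The complement lies in $\mathcal X_{\rm off}$. By Jensen's inequality and (b), its contribution for each $t$ and $h$ is at most

$$
\|\psi_h^{(t)}1_{\mathcal X_{{\rm off},h}}\|_{d_h^{(t)}}\le\sqrt{c_{\rm off}(\mathcal X_{\rm off})}\,\|\psi_h^{(t)}\|_{\mu_h}\lesssim H\sqrt{\beta L\,c_{\rm off}(\mathcal X_{\rm off})/N_{\rm off}}.
$$

By (c), every denominator in the definition of $c_{\rm on}$ along the realized sequence is $O(H^2L^2(\beta_{\rm loc}(\mathcal X_{\rm on})+\Gamma))$. Cauchy–Schwarz gives

$$
\sum_t\mathbb E_{d_h^{(t)}}[\psi_h^{(t)}1_{\mathcal X_{{\rm on},h}}]\lesssim HL\sqrt{(\beta_{\rm loc}(\mathcal X_{\rm on})+\Gamma)\,c_{\rm on}(\mathcal X_{\rm on})\,T}.
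$$

Sum the first bound over $t$, sum both over $h$, and multiply by $1+\log_2T\lesssim L$. ∎

## Appendix B. Proofs of Lemma 1 and the Case Studies

**Proof of Lemma 1.** For (1), take $\alpha=2/N$ and use differences of centers of a $1/N$-cover of $\mathcal F_h|_{Y_h}$. For $\Gamma$, take $\eta=1$.

For (2), group the functions $f\in\mathcal F^\circ$ according to the centers assigned to $(\mathcal E_1f,\dots,\mathcal E_Hf)$ by minimal $H\alpha$-covers. We have $f_h=\mathcal E_hf+\mathcal T_hf_{h+1}$, and $\mathcal T_h$ is nonexpansive. Two members of a group therefore satisfy

$$
\|f_h-f_h'\|_\infty\le2H\alpha+\|f_{h+1}-f_{h+1}'\|_\infty.
$$

Hence $\|f_h-f'_h\|_\infty\le2H^2\alpha$ at every step. Choose one representative per group and take $\eta=2H\alpha$.

For (3), let $\alpha=\max\{2/N,\sqrt{c_0\beta L\kappa/N_{\rm off}}\}$. Members of $\Delta_h^\circ$ are at most $H\alpha$ in absolute value on $\mathcal X_{{\rm off},h}$. Differences of centers on $\mathcal X_{{\rm on},h}$, extended by zero, thus form an $H\alpha$-cover of $\Delta_h^\circ$. Now apply (2). ∎

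Corollary 1 follows by substituting parts (1) and (3) into Theorem 1.

**Proof of Proposition 1.** Grid covers give $\beta=\tilde O(SA)$, $\beta_{\rm loc}(\mathcal X_{\rm on})=\tilde O(p)$ and $\beta_{\rm on}=\tilde O(Hp)$. Covering $[0,H]^S$ with $\eta=\beta^{-1/2}$ gives $\Gamma=\tilde O(S)$. The other bound on $\Gamma$ is Lemma 1(3). Finally, $c_{\rm on}=\tilde O(p)$ by Proposition 1 of Tan and Xu (2024). ∎

**Proof of Proposition 2(a).** Let $\psi=\langle\phi,\theta\rangle$, and let $\theta'$ be the projection of $\theta$ onto the span of $\phi(\mathcal X_{{\rm off},h})$. For $x\in\mathcal X_{{\rm off},h}$,

$$
\psi(x)^2\le\|\theta'\|^2\le\|\psi1_{\mathcal X_{{\rm off},h}}\|_{\mu_h}^2/\lambda.
$$

So $c_{\rm off}$ and $\kappa$ are at most $1/\lambda$. A volumetric bound gives $\beta_{\rm on}=\tilde O(Hd_{\rm on})$. Proposition 2 of Tan and Xu (2024) gives $c_{\rm on}=\tilde O(d_{\rm on})$. Substitute these into Corollary 1. When $T\ge H^2d\,d_{\rm on}$, its last term is $\tilde O(H^2T\sqrt{d/(\lambda N_{\rm off})})$. ∎

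**Proof of Proposition 2(b).** Fix $h$, and let $P$ project onto the bottom $k$ eigenvectors of $\mathbb E_{\mu_h}[\phi\phi^\top]$. Put $\alpha_0^2=c_0\beta L/(\lambda N_{\rm off})$. Every member of $\Delta_h^\circ$ has the form $\langle\phi,\theta\rangle$ with

$$
\|P\theta\|\le4H\sqrt d,\qquad\|(I-P)\theta\|\le H\alpha_0.
$$

Hence $\log\mathcal N(\Delta_h^\circ,H(\alpha_0+1/N))\le k\log(1+8N\sqrt d)$. By Lemma 1(2) and $T\ge H^2d$,

$$
\beta_{\rm loc}(\mathcal X)+\Gamma=\tilde O(Hk+T\alpha_0^2).
$$

Apply Proposition 3 with $Y^1=\mathcal X$. Write $\psi_h^{(t)}=\langle\phi,\theta_t\rangle$ and $z_i=\mathbb E_{d_h^{(i)}}[P\phi]$. By (b), $\mathbb E_{d_h^{(i)}}[\psi_h^{(t)}]$ is within $H\alpha_0$ of $\langle z_i,\theta_t\rangle$.

Work in the range of $P$, and set $\Lambda_t=I/d+\sum_{i<t}z_iz_i^\top$. By (c) and Jensen's inequality, $\|P\theta_t\|^2_{\Lambda_t}\le B$ for some $B=\tilde O(H^2(Hk+T\alpha_0^2))$. We may take $B\ge H^2(1+\alpha_0)^2$. Then

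$$
\langle z_t,\theta_t\rangle\le\sqrt B\,\min\{1,\|z_t\|_{\Lambda_t^{-1}}\}.
$$

The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_t\min\{1,\|z_t\|^2_{\Lambda_t^{-1}}\}\le2k\log(1+dT)$. Therefore

$$
\sum_t\mathbb E_{d_h^{(t)}}[\psi_h^{(t)}]\le\sqrt{2BTk\log(1+dT)}+TH\alpha_0.
$$

Sum over $h$, apply (a), and use $\alpha_0^2=\tilde O(d/(\lambda N_{\rm off}))$. ∎

## Appendix C. Proofs for Section 7

### C.1 Proof of Theorem 2

*Construction.* Let $q=2^\ell$ be the least power of two that is at least $64N^2$. Identify $\mathbb F_q$ with $\{0,1\}^{\ell-1}\times\{0,1\}$. For a polynomial $\theta$ over $\mathbb F_q$ of degree less than $m$, write $\theta(u)=(v_\theta(u),c_\theta(u))$. Define

$$
Z=\mathbb F_q\times\{0,1\}^{\ell-1},\qquad A_\theta=\{(u,v_\theta(u)):u\in\mathbb F_q\}.
$$

Then $|A_\theta|/|Z|=2/q$. Let $R_\theta((u,v),a)$ equal $1\{a=c_\theta(u)\}$ on $A_\theta$, and $1/2$ elsewhere.

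The actions are $0$ and $1$. The MDP $M_0$ is as follows.

- At step 1, either action pays $0$ and leads to a uniform context $j\in[J]$.
- At step 2, action $0$ pays $1/4$ and action $1$ pays $0$. Both lead to a uniform state in $Z$.
- At step 3, the reward is Bernoulli with mean $1/2$.

The MDP $M_{j,\theta}$ differs in two ways. Action $1$ in context $j$ leads to a uniform state in $A_\theta$, and the step-3 Bernoulli mean is $R_\theta$. The behavior policy plays action $0$ at step 2 and acts uniformly at the other steps.

Let $\mathcal F_3$ consist of the constant $1/2$ and all $R_\theta$. Let $\mathcal F_2$ consist of the backups of $\mathcal F_3$ in all members of the family, and let $\mathcal F_1$ consist of the backups of $\mathcal F_2$. Completeness holds by construction.

*Properties 1 and 2.* The backup of any $R_{\theta'}$ equals $3/4+1/q$ at action $0$. At action $1$ it equals $1/2+1/q$, except in at most one context, where it lies in $\{1/2+i/(2q):0\le i\le q\}$. Hence

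$$
|\mathcal F_1|\le|\mathcal F_2|\le2+J(q+1),\qquad|\mathcal F_3|\le1+q^m.
$$

Let $\mathcal X_{\rm on}$ consist of action $1$ at step 2, and let $\mathcal X_{\rm off}$ be its complement. The entropy claims follow. In $M_0$, every density ratio on $\mathcal X_{\rm off}$ is at most $2$, so $c_{\rm off}\le2$.

To bound $c_{\rm on}$ we use the coverability argument of Xie et al. (2023). In each member and at each step, all occupancy measures are dominated by one measure $\nu$ of mass at most $4$. For occupancy measures $d_1,\dots,d_T$, put $n_t=\nu+\sum_{i<t}d_i$. For any $|\psi|\le H$, Cauchy–Schwarz gives

$$
(\mathbb E_{d_t}\psi)^2\le\Big(\sum_x\frac{d_t(x)^2}{n_t(x)}\Big)\Big(4H^2+\sum_{i<t}\|\psi\|_{d_i}^2\Big).
$$

Moreover, $\sum_td_t(x)^2/n_t(x)\le2\nu(x)\log(1+T)$. So $c_{\rm on}(Y)\le40\log(1+T)$ for every $Y$.

*Indistinguishability.* Fix $j$. Let $n_j$ count the plays of action $1$ in context $j$. Let $\bar{\mathbb P}_j$ be the law of the interaction with $M_{j,\theta}$ for a uniformly random $\theta$. We claim that

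$$
\bar{\mathbb P}_j(n_j<m)\ge\mathbb P_0(n_j<m)-1/32.\tag{5}
$$

Modify $M_{j,\theta}$ so that the final reward is a fair coin whenever the episode does not play action $1$ in context $j$. This matters only if one of at most $N$ uniform draws from $Z$ falls in $A_\theta$. That has probability at most $2N/q$.

After the modification, $\theta$ affects only the episodes counted by $n_j$. Draw in advance the coordinates $u_1,\dots,u_m$ of the step-3 states in the first $m$ such episodes. They are distinct except with probability at most $m^2/q$.

When they are distinct, polynomial interpolation shows that $\theta(u_1),\dots,\theta(u_m)$ are independent and uniform. The second coordinates of these states are then uniform, and the rewards are fair coins whatever actions are taken, exactly as in $M_0$. The two processes can thus be coupled up to the $m$-th play, with failure probability at most $(2N+m^2)/q\le1/32$. This proves (5).

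*Property 3.* The expected regret in $M_0$ is $\frac14\sum_j\mathbb E_0n_j$. Suppose it is less than $mJ/16$. Then some $j$ has $\mathbb E_0n_j<m/4$. By Markov's inequality and (5), $\bar{\mathbb P}_j(n_j<m)\ge3/4-1/32$.

By Chebyshev's inequality, context $j$ occurs at least $T/(2J)$ times with probability at least $1-4J/T\ge7/8$. So with $\bar{\mathbb P}_j$-probability at least $1/2$, action $0$ is played in context $j$ at least $T/(2J)-m\ge T/(4J)$ times.

In $M_{j,\theta}$, this action has optimality gap $1-(3/4+1/q)\ge1/8$. Expected regret is the expected sum of optimality gaps, so it is at least $T/(64J)$ for some $\theta$. ∎

The Bernoulli rewards can be made deterministic by adding a fourth step with two states that pay $0$ and $1$.

### C.2 Proof of Proposition 4

*A small pool of candidates.* Say that $g\in\mathcal F_h$ *fits* $f_{h+1}$ if the pair satisfies the step-$h$ inequalities (2) on the offline batch, with the right side replaced by $C_1H\sqrt{bL+\beta}$. By Lemma 3 with $\Xi=\beta$, the backup $\mathcal T_hf_{h+1}$ fits $f_{h+1}$ for every $f_{h+1}$. Steps 2 and 3 of Appendix A.3, with this threshold, show that every fitting pair satisfies

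$$
N_{\rm off}\|g-\mathcal T_hf_{h+1}\|^2_{\mu_h}\lesssim H^2\beta L.\tag{6}
$$

Fix a minimal $1/N$-cover of each $\mathcal F_h|_{\mathcal X_{{\rm on},h}}$. Build a pool $\mathcal P\subseteq\mathcal F$ backward from $f_{H+1}=0$. For each tail $(f_{h+1},\dots,f_H)$ and each center at step $h$, prepend one $g$ that fits $f_{h+1}$ and is within $1/N$ of that center on $\mathcal X_{{\rm on},h}$, if such a $g$ exists. Then $\log|\mathcal P|\le\beta_{\rm on}$.

At each step, follow a center within $1/N$ of $\mathcal T_hf_{h+1}$. This produces $\tilde f\in\mathcal P$ with $|\mathcal E_h\tilde f|\le2/N$ on $\mathcal X_{{\rm on},h}$ for all $h$. Telescoping along $\pi^\star$ and using (6) gives

$$
V_1^\star(s_1)-V_1^{\tilde f}(s_1)\le-\sum_h\mathbb E_{d_h^{\pi^\star}}[\mathcal E_h\tilde f]\lesssim\frac HN+H^2\sqrt{\frac{\beta Lc_{\rm off}}{N_{\rm off}}}.\tag{7}
$$

*The online phase.* Run Algorithm 1 with the maximization restricted to $\mathcal P$. Test only online batches, keep only the samples in $\mathcal X_{{\rm on},h}$ at step $h$, and raise the threshold in (2) by $2$.

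Given the offline data, $\mathcal P$ and $\tilde f$ are fixed. By (3), $\tilde f$ passes every test, because its Bellman error contributes at most $2\sqrt n/N\le2$. Lemma 3 applies to the value functions of $\mathcal P$ with $\eta=\beta^{-1/2}$ and $\Xi=\beta_{\rm on}+1$.

Use (4) with $Y=\mathcal X_{{\rm on},h}$, $u=N$, $\alpha=2/N$ and $b=\lceil2\beta_{\rm on}\rceil$. Then apply Lemma 4 to $(\mathcal F_h-\mathcal F_h,\mathcal X_{{\rm on},h})$ and sum over dyadic intervals. This gives Proposition 3(c) on $\mathcal X_{\rm on}$ with right side $O(H^2L^2\beta_{\rm on})$.

Step 5 and Appendix A.4 now apply, with (6) in place of Proposition 3(b) and with the optimism deficit (7) added to each episode. The failure probabilities again sum to less than $\delta$. ∎
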